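# A derivative-free method for bilevel optimization when almost half of the lower-level solves fail

Claude

*Autonomous unpublished manuscript*

## Abstract

We study derivative-free bilevel optimization with an unreliable lower-level oracle. Existing analyses ask every lower-level solve to meet a prescribed tolerance. We allow any fraction $\rho<1/2$ of the solves to be arbitrarily wrong, without warning and at times chosen by an adversary.

Let the true objective have an $L$-Lipschitz gradient and initial gap $\Delta$ on a box, or on a closed convex subset of $\mathbb R^n$. Suppose the remaining solves give its value within $\eta$. After $T$ feasible calls, our deterministic method returns a point whose stationarity measure is, for fixed $\rho$,

$$O\Big(\sqrt{nL\Delta/T}+\sqrt{nL\eta}\,\ln\big(2+\tfrac{\Delta}{n\eta}\big)\Big).$$

The measure converges to zero if the tolerances vanish, however slowly, and are violated on a set of calls of upper density below $1/2$. The threshold $1/2$ is exact. Over convex sets, the second term is optimal up to the logarithm, even for randomized methods with arbitrarily large budgets.

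**Keywords.** Bilevel programming, derivative-free methods, unreliable oracle, breakdown point, box and convex constraints.

# Chapter 1. Introduction

In hyperparameter tuning and other bilevel models, each objective value comes from an inner solver. That solver may stall or reach the wrong local minimizer, and the outer method often cannot tell. We study this situation for

$$\min_{x\in\mathcal F}\ f(x,y(x)),\qquad y(x)=\arg\min_{z\in\mathcal G}g(x,z). \tag{1.1}$$

Our starting point is Bojovic's main result for smooth objectives on a box [1, Proposition 3.1.3]. It states that the reduced gradient tends to zero along a coordinate line search, provided all lower-level errors obey a geometrically decreasing bound. For objective errors uniformly bounded by $\eta$, [1, Corollary 3.1.1] gives accuracy of order $n\sqrt{L\eta}$.

Diouane, Kungurtsev, Rinaldi and Zeffiro [2] obtain order $\sqrt{nL\eta}$ without constraints. Cesaroni, Liuzzi and Lucidi [3] tie the tolerance to the stepsize, and Pernini, Rinaldi, Sanguin and Viola [4] treat polytopes at a fixed tolerance. All of them require the error bound at every call. Single-level analyses of adversarial errors likewise bound every such error [5, 6]. The framework of [7] permits arbitrarily wrong values, provided each whole model is accurate with sufficiently high probability.

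We remove this requirement. Any fraction below one half of the calls may fail adversarially, and reaching accuracy $\tau$ above the error floor still takes $O(nL\Delta/\tau^2)$ calls. This is the order of finite-difference gradient descent with exact values. The guarantee concerns the single point that the method returns. We know of no earlier result of this kind for any fixed positive fraction of adversarial failures.

Plain repetition does not give such a bound. Securing one value against $E$ failures can take $2E+1$ calls, and here $E$ is proportional to the whole budget.

We use several classical ideas. Backtracking with a potential argument comes from computing with noisy answers [8] and interactive coding [9]. Fitting a majority of the data is the principle of high-breakdown regression [10]. Feasible sampling on convex sets appears in [11], and our sample points start from a determinant-maximizing design in the spirit of [12]. The additional work lies in combining these ideas without losing the threshold $1/2$, in coping with the unknown value $F(x_0)$, and in preventing small errors from stalling the final verification.

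# Chapter 2. Background and Preliminaries

The set $\mathcal F\subseteq\mathbb R^n$ is closed and convex, with nonempty interior. We write $P$ for the projection onto it and $N(x)$ for its normal cone. Boxes may have infinite bounds.

**Assumption 1.** *The lower-level problem has exactly one solution $y(x)$ for each $x\in\mathcal F$.*

We put $F(x)=f(x,y(x))$ and $F_*=\inf_{\mathcal F}F$.

**Assumption 2.** *We have $f\ge f_{low}$, and $f(x,\cdot)$ is $L_f$-Lipschitz.*

**Assumption 3.** *$F$ is continuously differentiable, and $\nabla F$ is $L$-Lipschitz on $\mathcal F$.*

Assumption 3 is dropped only in Section 3.2.

A call at $x\in\mathcal F$ returns some $\tilde y$, and hence the value $f(x,\tilde y)$. Given $\eta>0$, the call is *accurate* if $|f(x,\tilde y)-F(x)|\le\eta$, and is a *failure* otherwise. In particular, it is accurate when $\|\tilde y-y(x)\|\le\eta/L_f$.

Let $E_T$ be the number of failures among the first $T$ calls. Failures are not flagged. Every answer may depend on the method and on the entire history.

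For a reference value $a\in\mathbb R$, define

$$\Delta=(F(x_0)-a)_++(a-F_*)_+ .$$

The choice $a=f_{low}$ gives $\Delta=F(x_0)-f_{low}$, but any $a$ is allowed.

We use two stationarity measures:

$$G(x)=L\big(x-P(x-\nabla F(x)/L)\big),\qquad \|\nabla^{red}F(x)\|=\operatorname{dist}(0,\nabla F(x)+N(x)).$$

On a box, the second is the norm of the reduced gradient used in [1].

Fix a radius $r>0$ and let $B_x=\{y\in\mathcal F:\|y-x\|\le r\}$. For an affine function $\ell$ and a vector $v$, set

$$\|\ell\|_x=\max_{B_x}|\ell|,\qquad \chi(x,v)=\max_{y\in B_x}v^T(x-y).$$

The tangent function at $x$ is $\ell_x(y)=F(x)+\nabla F(x)^T(y-x)$. We will use

$$\|G(x)\|\le\max\{Lr,\ \chi(x,\nabla F(x))/r\}. \tag{2.1}$$

Indeed, $d=-G(x)/L$ satisfies $-\nabla F(x)^Td\ge L\|d\|^2$. If $\|d\|>r$, take $y=x+rd/\|d\|$ in the definition of $\chi$.

Complexity always means the number of oracle calls.

# Chapter 3. The box and convex constrained case

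## 3.1 Smooth objective

The method keeps a stack of records, each expressing a belief:

- $(\mathrm{up},x_0,b)$ says that $F(x_0)\ge b$;
- $(\mathrm{down},x,b)$ says that $F(x)\le b$;
- $(\mathrm{stop},x)$ says that $x$ is nearly stationary.

We call $b$ the *level* of the record. Each iteration tests the top record, and either removes it or adds another.

There are two versions. They differ in a measure $\mu$ and in the point $z$ used in Step 3.

- **Convex version**, for any $\mathcal F$: $\mu(x,v)=\chi(x,v)$ and $z=x$.
- **Box version**, for a box with all sides at least $2r$: $\mu(x,v)=r\operatorname{dist}(0,v+N(x))$ and $z=x^+$.

We abbreviate $\mu(x)=\mu(x,\nabla F(x))$.

---

**Algorithm DFB** (derivative-free backtracking)

**Data.** $x_0\in\mathcal F$, $a\in\mathbb R$, $r>0$, $\gamma,\lambda\in(0,1]$, and an integer $w\ge16(n+1)/\gamma$. Define

$$\delta=Lr^2,\quad \beta=\frac\gamma8,\quad \nu=\frac{\gamma\lambda}{32},\quad s=\frac{\nu\beta^2}{4096},\quad \kappa=\frac{s^2\delta}{4n},\quad \theta_j=(4+\lambda\ln j)\delta .$$

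**Step 0.** Place the *root* $(\mathrm{up},x_0,a)$ on the stack.

**Step 1.** Let $x$ be the point of the top record and $b$ its level, if any. Compute $m$ by the Consensus Step at $x$, and choose $x^+\in\arg\min_{B_x}m$. Execute Step 2, 3 or 4 according to the type of the record, then repeat Step 1.

**Step 2 (up).** If $m(x)<b$ and the record is not the root, pop it. Otherwise, push $(\mathrm{up},x,b+\delta)$ if $m(x)>b+2\delta$, and push $(\mathrm{down},x,b+3\delta)$ if not.

**Step 3 (down).** If $m(x)>b$, pop. Otherwise, if $m(x)-m(x^+)>2\delta$, push $(\mathrm{down},x^+,b-\delta)$. In the remaining case, push $(\mathrm{stop},z)$ and set $j=0$.

**Step 4 (stop).** Increase $j$ by one. If $\mu(x,\nabla m)>\theta_j$, pop. Otherwise, push $(\mathrm{stop},x)$.

---

**Consensus Step**$(x)$

**Step 1.** Call the oracle successively at the points $y_1,y_2,\dots$ of Proposition 3.1.1, obtaining values $\phi_1,\phi_2,\dots$

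**Step 2.** Stop at the first $t$ for which some affine $m$ satisfies $|m(y_i)-\phi_i|\le\kappa$ for at least $(t+w)/2$ indices $i\le t$. Return such an $m$.

---

The iterate $x_T$ is the point of the top record after $T$ calls.

In the Consensus Step, a lead of $w$ accurate calls forces a decision, while a wrong decision needs a lead of about $w$ failures. This symmetry preserves the threshold $1/2$.

In Step 2, an adversary can inflate the estimate of $F(x_0)$ only one level at a time. The failures spent on doing so pay for the longer descent that follows.

In Step 4, a fixed threshold would let accurate answers produce pushes and pops forever at a borderline point. The growing threshold limits such decisions to a small share of the iterations.

### 3.1.1 Convergence Analysis

We first construct sample points such that any sufficiently large portion of them controls an affine function on all of $B_x$. Put $A=8000n/(s\beta^2)$.

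**Proposition 3.1.1.** *For every $x\in\mathcal F$ there are points $\bar x,y_1,y_2,\dots\in B_x$ with*

$$\|\bar x-x\|\le\frac{sr}2,\qquad \|y_i-\bar x\|\le\frac{sr}{2\sqrt n}, \tag{3.1}$$

*such that, for all $t\ge w$, all $I\subseteq\{1,\dots,t\}$ with $|I|\ge\beta t$, and all affine $\ell$,*

$$\|\ell\|_x\le A\max_{i\in I}|\ell(y_i)|. \tag{3.2}$$

*Proof.* Choose $v_1,\dots,v_{2n}\in B_x-x$ to maximize $\det H$, where $V=[v_1,\dots,v_{2n}]$ and $H=VV^T$. Since $B_x$ has interior points, $H$ is positive definite.

The numbers $v_i^TH^{-1}v_i$ sum to $n$, so one of them is at most $1/2$. Replacing that $v_i$ by any $v\in B_x-x$ multiplies the determinant by

$$(1-v_i^TH^{-1}v_i)(1+v^TH^{-1}v)+(v^TH^{-1}v_i)^2 .$$

This factor is at most one, so $v^TH^{-1}v\le1$. Hence

$$|u^Tv|\le\|V^Tu\|\qquad(u\in\mathbb R^n,\ v\in B_x-x). \tag{3.3}$$

Let $\xi$ be uniform on $[-1,1]^{2n}$, conditioned on $\|V\xi\|^2\le4nr^2$. Before conditioning, $\mathbb E\|V\xi\|^2\le2nr^2/3$, so this event has probability at least $5/6$. Set

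$$\bar x=x+\frac s{4n}V\mathbf 1,\qquad Y=\bar x+\frac s{4n}V\xi .$$

Both points are averages of points on the segments $[x,x+v_i]$, so they lie in $B_x$. They satisfy the bounds in (3.1).

Consider a fixed affine $\ell$ with gradient $u$ and $\|\ell\|_x>A$. If $|\ell|\le1$ anywhere on $B_x$, then (3.3) gives $\|V^Tu\|\ge(A-1)/2\ge A/4$.

Ball's theorem [13] says that every hyperplane section of a unit cube has volume at most $\sqrt2$. Before conditioning, $u^TV\xi$ therefore has density at most $1/(\sqrt2\|V^Tu\|)$. Thus

$$\mathbb P(|\ell(Y)|\le1)\le\frac65\cdot\sqrt2\cdot\frac{16n}{sA}\le p:=\Big(\frac\beta{6e}\Big)^2. \tag{3.4}$$

Take independent copies $Y_1,Y_2,\dots$ of $Y$. Almost surely, any $n+1$ of them are affinely independent.

Fix $k\ge2(n+1)$ and a $k$-element set $I\subseteq\{1,\dots,\lfloor k/\beta\rfloor\}$. The affine functions with $|\ell(Y_i)|\le1$ for all $i\in I$ form a bounded polytope. If it contains a function of norm greater than $A$, then one of its vertices has norm greater than $A$.

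A vertex is determined by $n+1$ indices and $n+1$ signs. Condition on the points with those indices, and apply (3.4) to the others. The probability that some $k$-element set $I$ has such a vertex is at most

$$\binom{\lfloor k/\beta\rfloor}{k}\binom{k}{n+1}2^{n+1}p^{k-n-1}\le\Big(\frac e\beta\Big)^k3^kp^{k/2}=2^{-k}.$$

These bounds sum to less than one, so some realization avoids all these events. It satisfies (3.2) by homogeneity, because $k=|I|\ge\beta t\ge\beta w\ge2(n+1)$. □

We fix one such sequence for each $x$, so the algorithm is deterministic.

Call an execution of the Consensus Step a *visit*. A completed visit at $x$ is *correct* if $\|m-\ell_x\|_x\le\nu\delta$, and *wrong* otherwise. The *surplus* of a visit is its number of accurate calls minus its number of failures.

**Proposition 3.1.2.** *Suppose $\eta\le\kappa/2$.*

*(i) Every visit, completed or not, has surplus at most $w$. A completed visit uses at least $w$ calls.*

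*(ii) A wrong visit with $t$ calls has surplus at most $-w+2\beta t$, and contains at least $w/2$ failures.*

*Proof.* Assumption 3 and (3.1) give

$$|F(y_i)-\ell_{\bar x}(y_i)|\le\frac\kappa2,\qquad \|\ell_{\bar x}-\ell_x\|_x\le\Big(\frac{s^2}8+\frac s2\Big)\delta\le s\delta. \tag{3.5}$$

So every accurate value is within $\kappa$ of $\ell_{\bar x}(y_i)$. When the surplus reaches $w$, there are $(t+w)/2$ accurate values, and the visit stops. The surplus changes by one at each call, so it never exceeds $w$. Stopping requires $t\ge(t+w)/2$, that is, $t\ge w$. This proves (i).

For (ii), let $I$ be the set of accurate calls with $|m(y_i)-\phi_i|\le\kappa$. At these points, $|m-\ell_{\bar x}|\le2\kappa$. If $|I|\ge\beta t$, then (3.2) and (3.5) yield

$$\|m-\ell_x\|_x\le2\kappa A+s\delta\le4001\,s\delta/\beta^2\le\nu\delta. \tag{3.6}$$

A wrong visit therefore has $|I|<\beta t$, and so has at least $(t+w)/2-\beta t$ failures. Both claims follow. □

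The next result lists what a correct visit reveals.

**Proposition 3.1.3.** *In both versions, a correct visit at $x$ satisfies:*

*(i) $|m(x)-F(x)|\le\nu\delta$ and $F(x^+)\le m(x^+)+(\nu+\frac12)\delta$;*

*(ii) $|\mu(x,\nabla m)-\mu(x)|\le2\nu\delta$;*

*(iii) if $m(x)-m(x^+)\le2\delta$, then $\mu(z)\le(3+2\nu)\delta$.*

*Proof.* Part (i) follows from correctness and $F\le\ell_x+\delta/2$ on $B_x$.

Let $u=\nabla m-\nabla F(x)$. Correctness gives $|u^T(y'-y'')|\le2\nu\delta$ for all $y',y''\in B_x$. Since $m(x)-m(x^+)=\chi(x,\nabla m)$, this proves (ii) and (iii) in the convex version.

In the box version, choose for each coordinate a sign in whose direction $x$ can move by $r$. Write $u=u'+u''$, where $u'$ keeps the coordinates having the chosen signs. If $u\ne0$, the points $x+ru'/\|u\|$ and $x-ru''/\|u\|$ belong to $B_x$. Hence $r\|u\|\le2\nu\delta$, which gives (ii).

Optimality of $x^+$ gives $\nabla m+v+\alpha(x^+-x)=0$ for some $v\in N(x^+)$ and $\alpha\ge0$, with $\alpha=0$ unless $\|x^+-x\|=r$. Multiplying by $x-x^+$ shows that $\alpha r^2\le m(x)-m(x^+)$. Under the hypothesis of (iii),

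$$\mu(x^+)\le r\|\nabla F(x^+)+v\|\le r(Lr+\|u\|+\alpha r)\le(3+2\nu)\delta.\qquad\square$$

We now analyze the stack. This argument does not depend on how the models are produced.

**Proposition 3.1.4.** *Suppose $K$ visits have been completed, $W$ of them wrong, and*

$$(1-\gamma/4)K-2W>2\Delta/\delta+4. \tag{3.7}$$

*Then the top record is $(\mathrm{stop},x)$ for a point $x$ with*

$$\mu(x)\le\big(5+\lambda\ln(1+2W)\big)\delta .$$

*Proof.* From bottom to top, the stack consists of up records, down records and stop records, in that order.

An *episode* starts with a visit that pushes a stop record in Step 3. It includes the subsequent visits for as long as stop records remain. Its visits have indices $j=0,1,2,\dots$, and all its stop records carry the same point.

*Marginal visits.* Call a correct visit of index $j\ge1$ at $x$ *marginal* if it pushes and $\theta_{j+1}<\mu(x)+2\nu\delta$. Since it pushes, Proposition 3.1.3(ii) also gives $\theta_j\ge\mu(x)-2\nu\delta$.

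Let $j_0$ and $j_1$ be the first and last marginal indices of an episode. Then $\theta_{j_1+1}-\theta_{j_0}<4\nu\delta$, and so

$$j_1+1-j_0\le(j_1+1)\ln\frac{j_1+1}{j_0}\le\frac{4\nu}\lambda(j_1+1)=\frac\gamma8(j_1+1).$$

The episode contains at least $j_1+1$ visits, and episodes are disjoint. Thus at most $\gamma K/8$ visits are marginal.

*Sound records.* Call a visit *reliable* if it is correct and not marginal. Call a record *sound* if a reliable visit pushed it. We claim that a correct visit never pops a sound record.

By Proposition 3.1.3(i), the pushing rules and $\nu\le1/4$:

- a sound record $(\mathrm{up},x_0,b)$ has $F(x_0)\ge b+\nu\delta$;
- a sound record $(\mathrm{down},x,b)$ has $F(x)\le b-\nu\delta$.

A correct model therefore pops neither.

A sound stop record pushed at index $j$ satisfies $\mu(x)+2\nu\delta\le\theta_{j+1}$. For $j=0$ this follows from Proposition 3.1.3(iii). For $j\ge1$ it holds because the visit is not marginal. The thresholds increase throughout the episode, so Proposition 3.1.3(ii) proves the claim.

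*The potential.* Let $\Phi$ be the number of sound records on the stack minus the number of unsound ones, ignoring the root. A reliable visit pushes a sound record or pops an unsound one, so it raises $\Phi$ by one. Any other visit lowers $\Phi$ by at most one. Therefore

$$\Phi\ge K-2W-\gamma K/4>2\Delta/\delta+4. \tag{3.8}$$

Suppose there are $k$ up records above the root. Their levels are $a+\delta,\dots,a+k\delta$, so at most $(F(x_0)-a)_+/\delta$ of them are sound. They contribute at most $2(F(x_0)-a)_+/\delta-k$ to $\Phi$.

The down records have levels $a+(k+3)\delta,\ a+(k+2)\delta,\dots$ A sound one has level at least $F_*$. They contribute at most $k+4+(a-F_*)_+/\delta$.

These contributions total at most $2\Delta/\delta+4$. By (3.8), the stack contains a sound stop record, say at $x$.

*The final point.* Some correct visit of the current episode has pushed. Let $j$ be the index of the first. If $j=0$, then $\mu(x)\le4\delta$ by Proposition 3.1.3(iii).

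Otherwise, pushes outnumber pops among the preceding $j$ visits of the episode, and all those pushes came from wrong visits. Hence $j\le2W$. The inequality $\mu(x)\le\theta_j+2\nu\delta$ finishes the proof. □

Combining the two accounts gives the main result.

**Proposition 3.1.5 (main result).** *Let $0\le\rho<1/2$, and run Algorithm DFB with $\gamma=1-2\rho$ and*

$$r\ge\frac{2^{23}}{\gamma^3\lambda}\sqrt{\frac{8n\eta}L}. \tag{3.9}$$

*At every time $T$ such that*

$$E_T\le\rho T\qquad\text{and}\qquad T>\frac w\gamma\Big(\frac{4\Delta}{Lr^2}+10\Big),$$

*the convex version satisfies*

$$\|G(x_T)\|\le\Big(5+\lambda\ln\Big(1+\frac{4E_T}w\Big)\Big)Lr. \tag{3.10}$$

*The box version satisfies the same bound for $\|\nabla^{red}F(x_T)\|$.*

*Proof.* Since $s=2^{-23}\gamma^3\lambda$, condition (3.9) is exactly $\eta\le\kappa/2$. Let $K$ visits be complete at time $T$, with $W$ of them wrong. Sum Proposition 3.1.2 over all visits, including an unfinished one:

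$$\gamma T\le T-2E_T\le w(K-2W)+2\beta T+w .$$

As $K\le T/w$ and $2\beta=\gamma/4$,

$$(1-\gamma/4)K-2W\ge\frac{\gamma T}{2w}-1>\frac{2\Delta}\delta+4 .$$

Proposition 3.1.4 applies, and $W\le2E_T/w$ by Proposition 3.1.2(ii). Use (2.1) in the convex version and $\mu(x)=r\|\nabla^{red}F(x)\|$ in the box version. □

Nothing is assumed about when the failures occur. They may occupy the first $\rho T$ calls, or the last. If there are none, taking $\gamma=\lambda=1$ gives accuracy $O(\sqrt{nL\eta})$ without a logarithm.

### 3.1.2 Stopping Condition

Failures can imitate stationarity for a long time, so we stop when a prescribed budget is spent.

**Corollary 3.1.1.** *Let $\gamma=1-2\rho\in(0,1]$, let $\bar\Delta>0$ be an upper bound on $\Delta$, and let $T\ge500n/\gamma^2$. Put*

$$\Lambda=\ln\Big(\frac{61}\gamma\Big(1+\frac{\bar\Delta}{n\eta}\Big)\Big).$$

*The parameters can be chosen from $n,L,\eta,\rho,\bar\Delta,T$ so that $E_T\le\rho T$ implies*

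$$\|G(x_T)\|\le6Lr\le c\Big(\frac1\gamma\sqrt{\frac{nL\bar\Delta}T}+\frac\Lambda{\gamma^3}\sqrt{nL\eta}\Big), \tag{3.11}$$

*where $c$ is an absolute constant. On a box with sides at least $2r$, the box version gives the same bound for $\|\nabla^{red}F(x_T)\|$.*

*Proof.* Set

$$D=\min\Big\{\Big\lfloor\frac{\gamma^2T}{500n}\Big\rfloor,\Big\lceil\frac{\bar\Delta}{n\eta}\Big\rceil\Big\},\qquad w=\Big\lfloor\frac{\gamma T}{15D}\Big\rfloor,\qquad\lambda=\frac1\Lambda .$$

Let $r$ be the larger of $\sqrt{\bar\Delta/(LD)}$ and the right side of (3.9).

Then $D\ge1$ and $w\ge33n/\gamma-1\ge16(n+1)/\gamma$. Also $\Delta/(Lr^2)\le D$ and $w(4D+10)/\gamma<T$, so Proposition 3.1.5 applies.

Since $T/w\le30D/\gamma$, the logarithm in (3.10) is at most $\Lambda$. Finally, $\bar\Delta/D\le\max\{1000n\bar\Delta/(\gamma^2T),\,n\eta\}$, which gives the bound on $r$. □

### 3.1.3 Vanishing tolerances

We can now replace the geometric decrease required in [1, Assumption 7]. In this subsection, $x_t$ denotes the output of the last completed run of Algorithm DFB.

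**Proposition 3.1.6.** *Let $\epsilon_t\downarrow0$ be any given positive sequence. Suppose the calls $t$ whose lower-level error exceeds $\epsilon_t$ form a set of upper density less than $1/2$.*

*(i) A deterministic method that knows neither this density nor $L$, $L_f$, $f_{low}$ achieves $\|G(x_t)\|\to0$. On any box, its box version achieves $\|\nabla^{red}F(x_t)\|\to0$.*

*(ii) Suppose $L$, $L_f$, $\bar\Delta$ and a bound $\rho<1/2$ on the upper density are known. Then, with $q=\lceil4/(1-2\rho)\rceil$ and $t'=\lceil t/q^2\rceil$, one can achieve the rate*

$$O\big(t^{-1/2}+\sqrt{\epsilon_{t'}}\,\ln(1/\epsilon_{t'})\big).$$

*Proof.* (i) Run $k$ starts from $x_0$ and uses the $T_k=k!-(k-1)!$ calls following call $(k-1)!$. Put $u=\max\{\epsilon_{(k-1)!},1/T_k\}$, which tends to zero. Use Corollary 3.1.1 with

$$a=0,\qquad\gamma=u^{1/20},\qquad\eta=u^{9/10},$$

and with $u^{-1/10}$ in place of both $L$ and $\bar\Delta$. If these parameters are inadmissible, spend the calls at $x_0$ and return it.

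For large $k$, we have $u^{-1/10}\ge\max\{L,\Delta\}$, $\eta\ge L_f\epsilon_{(k-1)!}$ and $T_k\ge500n/\gamma^2$. Since $T_k/k!\to1$, the failure fraction of the run is eventually below $(1-\gamma)/2$.

The right side of (3.11) is $O(u^{1/4}\ln(1/u))$. Hence $r\to0$, so the condition on the sides of a box eventually holds, and $\mu(x_t)/r\to0$. This is the claim for boxes. For convex sets, apply (2.1) with the true $L$.

(ii) Let run $k$ use the calls in $(q^{k-1},q^k]$, with $\eta=L_f\epsilon_{q^{k-1}}$. For large $k$, its accurate calls exceed its failures by at least $(1-2\rho)q^k/2$. Apply Corollary 3.1.1 with $\gamma=(1-2\rho)/2$. For $q^k\le t<q^{k+1}$, the run has length at least $t/(2q)$, and $t'\le q^{k-1}$. This gives the rate. □

### 3.1.4 A cheaper algorithm on boxes

The Consensus Step may take computing time exponential in $n$. For a smaller fraction of failures, one linear program suffices, following the decoding idea of [14].

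**Proposition 3.1.7.** *Consider the box version with $\gamma=1$ and $w=400(n+1)$, under (3.9). The Consensus Step can be replaced by a least-absolute-deviations fit to $w$ values so that*

$$\|\nabla^{red}F(x_T)\|\le\big(5+\lambda\ln(1+128E_T/w)\big)Lr$$

*whenever $E_T\le T/512$ and $T>w(4\Delta/\delta+10)$.*

*Proof.* Let $\zeta_i=(1,\xi_i)$ for $i\le w$, with the $\xi_i$ independent and uniform on $\{\pm1\}^n$. The function $h(v)=\min\{|v|,8-|v|\}$ is 1-Lipschitz and satisfies $h(v)\ge|v|-v^2/8$.

For a unit vector $u$, the variable $u^T\zeta_1$ has second moment one and fourth moment at most three. Hence $\mathbb Eh(u^T\zeta_1)\ge3^{-1/2}-1/8>0.45$. Symmetrization and Rademacher contraction give

$$\mathbb E\sup_{\|u\|\le1}\Big(\mathbb Eh(u^T\zeta_1)-\frac1w\sum_ih(u^T\zeta_i)\Big)\le2\sqrt{\frac{n+1}w}=0.1 .$$

We can therefore fix signs, depending only on $n$, with $\sum_ih(u^T\zeta_i)\ge w/4$ for every unit $u$. For $|I|\le w/64$ and all $u$, it follows that

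$$\sum_{i\notin I}|u^T\zeta_i|-\sum_{i\in I}|u^T\zeta_i|\ge\frac w8\|u\|. \tag{3.12}$$

Put $\sigma=sr/(2n)$. Obtain $\bar x$ by moving each coordinate of $x$ by $\sigma$ in a direction with room at least $r$. Query $y_i=\bar x+\sigma\xi_i$. These points are feasible and satisfy (3.1).

Let $m$ minimize $\sum_i|m(y_i)-\phi_i|$, and write $(m-\ell_{\bar x})(y)=u^T(1,(y-\bar x)/\sigma)$. Suppose the set $I$ of failures has at most $w/64$ elements. Comparing $m$ with $\ell_{\bar x}$ bounds the left side of (3.12) by $2w\kappa$. Thus $\|u\|\le16\kappa$, and

$$\|m-\ell_{\bar x}\|_x\le16\kappa(1+2r/\sigma)\le2\kappa A .$$

By (3.6), the visit is correct.

Consequently $W\le64E_T/w\le T/(8w)$, while $K\ge T/w-1$. These inequalities imply (3.7), and Proposition 3.1.4 applies. □

## 3.2 Nonsmooth objective

Our negative results use the following realization. Any $F$ bounded below arises in (1.1) from

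$$f(x,y)=L_f\max\{y,y_{low}\},\qquad g(x,z)=(z-F(x)/L_f)^2,\qquad\mathcal G=\mathbb R,$$

with $y_{low}$ small enough. A method that accesses $g$ only through the oracle then learns only the reported values of $F$.

Without smoothness, no guarantee like (3.11) is possible once $\rho\ge1/n$.

**Proposition 3.2.1.** *Let $\mathcal F=\mathbb R^n$ and $k=\lceil1/\rho\rceil\le n$. For every deterministic method and every $T$, there are a convex 1-Lipschitz $F$ with $F(0)-F_*\le1$ and an oracle with at most $\rho T$ inexact answers, such that the following holds. At every point at distance less than one from $x_T$, some unit direction has Clarke derivative $-1/k$.*

*Proof.* Take unit vectors $a_0,\dots,a_k$ with $a_i^Ta_j=-1/k$ for $i\ne j$. They sum to zero. Answer every call with $\max_ia_i^Tx$, which is nonnegative, and define

$$F_j(x)=\max\{-1,\ \max_{i\ne j}a_i^Tx\}.$$

The answer differs from $F_j$ only on the cone where $j$ is the unique maximizing index. These cones are disjoint. At least $k$ of them miss $x_T$, and one of those contains at most $T/k\le\rho T$ queries.

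For that $j$, we have $F_j(x_T)\ge0$. Hence $F_j>-1$ on the open unit ball about $x_T$, where it decreases along $a_j$ at the constant rate $1/k$. □

# Chapter 4. Limits in the smooth case

## 4.1 The failure fraction and the error floor

**Proposition 4.1.1.** *If half of the calls may fail, no deterministic or randomized method guarantees convergence to stationarity, even when all other calls are exact.*

*Proof.* On $[-1,1]^n$, let $F_\pm(x)=\pm x^1$, where $x^1$ is the first coordinate, and take $L=1$. Answer odd calls with $F_+$ and even calls with $F_-$. For either objective, $E_T\le\lceil T/2\rceil$.

At each feasible point, both stationarity measures equal one for at least one of the two objectives. Every run therefore fails to converge for at least one of them. For one fixed objective, this happens with probability at least $1/2$. □

The next bound does not improve as the budget grows.

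**Proposition 4.1.2.** *Let $n\ge4$, $0<\rho<1/2$ and $L,\eta>0$. There is a simplex with the following property. For every randomized method and every $T$, some linear objective with gap at most $n\eta$, and some oracle with $E_T\le\rho T$, give*

$$\mathbb P\Big(\|G(x_T)\|\ge\tfrac1{10}\sqrt{\rho nL\eta}\Big)\ge\tfrac12 .$$

*Proof.* Define $R$ by $LR^2=\rho n\eta/4$. Let $\mathcal F=\{x\ge0:\sum_ix^i\le R\}$ and $F_j(x)=-LRx^j$. The oracle for $F_j$ answers zero unless this would bring its failure count above $\rho T$, in which case it answers exactly.

Fix the random seed, and consider the run in which all answers are zero. Each answer is a failure for at most $LR^2/\eta=\rho n/4$ indices $j$. So at most $n/4$ indices accumulate more than $\rho T$ failures. At most one index has $x_T^j>R/2$.

For each of the remaining indices, of which there are at least $n/2$, this is the actual run on $F_j$, and

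$$\nabla F_j^T(x_T-Re_j)\ge LR^2/2 .$$

The variational inequality for the projection gives, for all feasible $x,y$,

$$\nabla F_j^T(x-y)\le\|G(x)\|\big(\|\nabla F_j\|/L+\operatorname{diam}\mathcal F\big)=(1+\sqrt2)R\|G(x)\| .$$

Thus $\|G(x_T)\|\ge LR/5$ for those indices. Averaging over the seed yields one index for which this has probability at least $1/2$. □

## 4.2 Knowledge of the tolerance

Corollary 3.1.1 takes $\eta$ as an input. For deterministic methods, this cannot be avoided.

**Proposition 4.2.1.** *Let $\rho>0$, $k=\lceil1/\rho\rceil$ and $M>1$. Consider a deterministic method on $\mathbb R$ that is not given $\eta$. For every $T$, there are $\eta\in[M^{1-2k}/8,\,1/(8M)]$ and an instance with $L=1$, gap at most one and $E_T\le\rho T$, such that $|F'(x_T)|=\sqrt{M\eta/8}$.*

*Proof.* Answer zero at every call. For some $R\in\{1,M^{-1},\dots,M^{1-k}\}$, at most $\rho T$ queries have distance from $x_T$ in $(R/M,R]$. Set

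$$F(x)=R^2\psi\big((x-x_T)/R\big),\qquad\psi(v)=\tfrac18v(1-v^2)_+^2,\qquad\eta=\frac{R^2}{8M}.$$

Then $F'$ is 1-Lipschitz and $|F|\le1/8$. Queries farther than $R$ are answered exactly, and those within $R/M$ are accurate. Finally, $F'(x_T)=R/8$. □

Here $\ln(1/\eta)=O(k\ln M)$ for large $M$. Taking first $M$ and then $T$ large shows that such a method cannot satisfy (3.11).

# Chapter 5. Conclusions

For smooth objectives, convergence to stationarity needs neither geometrically decreasing errors nor an error bound at every lower-level solve. Vanishing tolerances met on a set of calls of lower density above one half suffice. For a fixed failure fraction below one half, the number of calls has the same order as for finite differences with exact values. The fraction cannot be raised to one half, and the finite-budget guarantee does not extend to Lipschitz objectives.

Several questions remain open. A logarithm separates (3.11) from Proposition 4.1.2. That lower bound uses a simplex, and we do not claim that the factor $\sqrt n$ is optimal on boxes. The numerical constants and the powers of $1-2\rho$ have not been optimized. Finally, our linear programming variant covers only a small constant fraction of failures, and an efficient implementation up to one half would be useful.
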